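# Deconvolution Regression from Complete Cases When Censoring Depends on the Contaminated Covariate in an Unknown Way

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonparametric regression when the covariate is measured with error and the measurement is right censored. The probability of escaping censoring is an unknown measurable function of the measurement, and only complete cases are used. The regression error is independent of the covariate and has an unknown law.

Suppose that the regression function is bounded and has no flat pieces, that it and the design density have $k$ derivatives, and that the regression error satisfies a mild condition which allows the normal law. For measurement errors of order $\beta$, we show that the uncensored rate $n^{-2k/(2k+2\beta+1)}$ of Fan and Truong is attainable and minimax optimal in two settings. In the first, the error has a known positive density whose characteristic function is zero-free and asymptotic to a multiple of $t^{-\beta}$, $\beta>1/2$. The covariate is bounded, and complete cases occur on a long enough window around its support. In the second, the error is a sum of $\beta$ signed exponential variables with unknown scales, and an arbitrarily short window suffices.

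For smooth errors, identification itself can fail. Among positive $C^2$ error densities, a strictly monotone regression function of a bounded covariate is identified under positive selection probabilities if and only if the error density is neither log-gamma nor a normal density times a periodic function.

## CHAPTER 1

## INTRODUCTION

When a covariate is right censored but measured exactly, it is safe to discard the censored subjects. Selection on the covariate does not change the conditional law of the response. The censoring law therefore need not be known, and it may depend on the covariate.

Measurement error removes this protection. Censoring now acts on the sum of the covariate and the error. Among the complete cases these two variables are in general dependent, and deconvolution is biased. Ozkan [12] proposed a deconvolving kernel estimator for this problem that uses inverse probability of censoring weights. Such weights rest on independent censoring. Without independence they cannot be recovered from the censored times and indicators [17].

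We ask whether the weights are needed at all. In the additive model with an independent regression error, the answer depends on the measurement error.

- For two-sided ordinary smooth errors and a bounded covariate, complete cases give the uncensored integrated rate for both the regression function and the latent density (Theorem 2.2).
- For sums of exponential variables, including the double exponential law and the gamma laws of integer shape, the uncensored local and integrated rates hold on any short window. The scales of the error need not be known (Theorem 2.3).
- For normal errors, no estimator based on complete cases can locate the regression curve horizontally. Theorem 2.1 finds all positive $C^2$ error densities for which a monotone curve fails to be identified.

The rates require Assumptions A and B of Chapter 2, which in particular exclude flat pieces of the regression function. Theorem 2.4 shows that the rates for the regression function are optimal.

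The main idea is to recover the density of the contaminated covariate from the responses. If the conditional characteristic function of the response is multiplied by the correct density and then deconvolved, its modulus is proportional to the latent density. We show that, at one large but fixed frequency, an incorrect density can have this property only if its ratio to the correct one is nearly harmonic for a Markov kernel. A maximum principle then makes the ratio constant. The frequency does not grow with the sample size, so even a normal regression error costs only a constant factor.

The rest of this chapter reviews earlier work and constructs the estimator. Chapter 2 contains the theorems and proofs, Chapter 3 gives examples, and Chapter 4 concludes.

### 1.1 Literature Review

Deconvolving kernels were introduced by Stefanski and Carroll [15]. Fan and Truong [6] applied them to regression. They obtained the optimal squared error $n^{-2k/(2k+2\beta+1)}$ for ordinary smooth errors and logarithmic rates for super smooth errors. Delaigle, Fan and Carroll [4] constructed a local polynomial version. Contaminated and censored durations were studied by Chakrabarty [1] and by Comte, Samson and Stirnemann [3], under independent censoring.

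Ozkan [12] considers the regression problem. His weights use the censoring distribution, and his analysis of an adjusted mean squared error treats the censoring indicator as independent of the measurement error. We make neither assumption, and we bound the ordinary mean squared error.

The validity of complete case analysis for exactly measured covariates is discussed in [11] and [19]. Tang, Little and Raghunathan [16] and D'Haultfœuille [5] treat selection that depends on the missing variable through an unknown function. They use the full distribution of a second variable, together with a parametric model or a completeness condition. We use no responses from censored subjects, and the selection probability may vanish outside a bounded window.

Independence of the regression error is known to carry identifying information. Schennach and Hu [14] and Gassiat, Le Corff and Lehéricy [8] use it to identify models with an unknown classical measurement error. Their results do not apply after selection, because the error is no longer classical. Nonclassical errors are treated by Hu and Schennach [10] with an instrument, and by Chen, Hu and Lewbel [2] for a discrete covariate. The last paper also works with the conditional characteristic function of the response and is the closest in spirit to ours. We know of no earlier optimal rate under unknown selection on a continuous contaminated covariate.

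Several tools are borrowed. The entire function argument in Theorem 2.1 follows [8]. The normal and log-gamma laws appear as exceptional location families in Ferguson [7]. Restoring a known modulus is a classical principle of blind equalization [9]. We also use Wiener's averaging argument, Doeblin's contraction and Prouhet's sign sequence.

### 1.2 Model Construction

Let

$$Z=m(X)+\varepsilon,\qquad Y=X+E,\qquad W=\min(Y,C),\qquad \delta=1\{Y\le C\},\tag{1.1}$$

where $X,E,\varepsilon$ are independent and $\mathbb E\varepsilon=0$. We suppose that

$$\mathbb P(\delta=1\mid X,E,\varepsilon)=p(Y)\tag{1.2}$$

for an unknown measurable function $p$. This holds whenever $C$ is conditionally independent of $(X,\varepsilon)$ given $Y$, whatever the dependence between $C$ and $Y$. The data are $n$ independent copies of $(\delta,\delta W,\delta Z)$.

Write $f$ and $f_E$ for the densities of $X$ and $E$, and put

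$$Kg=f_E*g,\qquad w=Kf,\qquad g_t=fe^{itm}.$$

Thus $w$ is the density of $Y$. Fourier transforms are written $\varphi_g(t)=\int e^{itx}g(x)\,dx$, and likewise for measures and random variables. By (1.2), the complete cases have the same conditional law of $Z$ given $Y$ as the population. Where $pw>0$ they determine

$$M(y)=\mathbb E(Z\mid Y=y)=\frac{K(fm)(y)}{w(y)},\qquad R_t(y)=\mathbb E(e^{itZ}\mid Y=y)=\varphi_\varepsilon(t)\frac{Kg_t(y)}{w(y)}.\tag{1.3}$$

The estimator uses a compact window $I$ on which $p\ge c_0$ and $w\ge c_0$. It has two steps.

First, divide $I$ into cells of equal length $h\asymp n^{-1/(2k+2\beta+1)}$. For a cell $J$, let $\mathbf b_J$ be an $L^2(J)$-orthonormal basis of the polynomials of degree at most $\lceil k+\beta\rceil$, extended by zero. Put

$$\hat\Gamma_J=\frac1n\sum_{i=1}^n\delta_i\mathbf b_J(W_i)\mathbf b_J(W_i)^\top,\qquad \hat M(y)=\mathbf b_J(y)^\top\hat\Gamma_J^{-1}\frac1n\sum_{i=1}^n\delta_i\mathbf b_J(W_i)Z_i,\quad y\in J.\tag{1.4}$$

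Set $\hat M=0$ on $J$ if the smallest eigenvalue of $\hat\Gamma_J$ is below $c_0^2/2$. Define $\hat R_t$ in the same way, with $e^{itZ}$ in place of $Z$.

Second, let $\Theta$ be one of the classes of models defined in Chapter 2. Choose $\hat\theta\in\Theta$ to minimize, within $1/n$,

$$\|M^\theta-\hat M\|^2+\int_0^\infty\|R^\theta_t-\hat R_t\|^2e^{-t}\,dt,\tag{1.5}$$

where the norm is that of $L^2(I)$. A measurable choice exists because (1.5) is a squared distance in a separable Hilbert space. The regression function and the density of $\hat\theta$ are denoted by $\hat m$ and $\hat f$.

For estimation at a point $x$, replace the squared norm in (1.5) by $\|u\|_{L^2(I)}^2+h^{-1}\|u\|^2_{L^2(J_x)}$, where $J_x$ is a cell containing $x$. The resulting regression function is denoted by $\hat m_x$.

## CHAPTER 2

## THE RATE OF CONVERGENCE

Fix an interval $[a,b]\subset I$ with $a<b$, an integer $k\ge1$, and constants $L,c_0>0$. Fix also a function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$, and a positive function $\lambda$.

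**Assumption A**

- **(A1)** The model (1.1)–(1.2) holds.
- **(A2)** $p\ge c_0$ on $I$.

**Assumption B**

- **(B1)** $|m|\le L$ on $\mathbb R$, and $f$ and $m$ have norm at most $L$ in $C^k(I)$.
- **(B2)** $f\ge c_0$ on $[a,b]$ and $w\ge c_0$ on $I$.
- **(B3)** $\mathbb P(|m(X)-v|\le r)\le\omega(r)$ for all $v\in\mathbb R$ and $r>0$.
- **(B4)** $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2\le L$. For each $T\ge1$, the set $\{t\in[0,T]:|\varphi_\varepsilon(t)|\ge\lambda(T)\}$ has measure at least $T/2$.

A given model satisfies (B3) for some $\omega$ exactly when $m(X)$ has no atoms. The last part of (B4) holds for some $\lambda$ whenever the zeros of $\varphi_\varepsilon$ form a null set. There is no restriction on how fast $\varphi_\varepsilon$ decays.

For the rates we impose one of the next two assumptions.

**Assumption C**

- **(C1)** $\varphi_E$ is known and has no real zeros, and $t^\beta\varphi_E(t)$ has a finite nonzero limit as $t\to\infty$, where $\beta>1/2$.
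- **(C2)** $f_E$ is bounded away from zero on bounded sets.
- **(C3)** $f$ vanishes outside a fixed compact interval $S$ in the interior of $I$.
- **(C4)** No nonzero $g\in L^2(S)$ has $Kg=0$ on $I$.

Lemma 2.5 shows that (C4) is automatic for symmetric errors, and that it holds for all other errors once $I$ is long enough.

**Assumption D**

- **(D1)** $E=\sigma_1\xi_1+\dots+\sigma_\beta\xi_\beta$, where the $\xi_i$ are independent standard exponential variables. The integer $\beta\ge1$ is known. The real numbers $\sigma_i$ are unknown and satisfy $c_0\le|\sigma_i|\le L$.
- **(D2)** $I=[a,b]$.

Let $\Theta_C$ be the set of triples $(f,m,\varphi_\varepsilon)$ satisfying B and C. Let $\Theta_D$ be the set of quadruples $(f,m,\varphi_\varepsilon,\sigma)$ satisfying B and D.

From now on $C$ denotes a constant depending only on the class, and $\lesssim$ and $\asymp$ hide such constants. A constant $C_T$ may also depend on $T$. The Sobolev space $H^s(I)$ consists of restrictions of functions in $H^s(\mathbb R)$ and carries the quotient norm. For $s>1/2$ it is an algebra embedded in $C(I)$, and $u\mapsto1/u$ is bounded on bounded sets of functions $u\ge c_0$; see [13].

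### 2.1 Case 1: Super Smooth Distribution

For super smooth errors the first question is identification. We answer it for monotone regression functions and all positive $C^2$ error densities. Call $f_E$ *exceptional* if it is a normal density multiplied by a positive periodic function, or if it is a log-gamma density

$$f_E(s)=\exp(a_0+a_1s-a_2e^{a_3s}),\qquad a_2>0,\quad a_1a_3>0.$$

The normal and Gumbel densities are exceptional. The Cauchy, Student and logistic densities are not.

**Theorem 2.1.** Let $f_E$ be known, positive and of class $C^2$. Consider the models satisfying (A1) in which $p>0$ everywhere, the support of $f$ is a compact interval, and $m$ is continuous and strictly monotone on it.

1. If $f_E$ is not exceptional, the law of $(\delta,\delta W,\delta Z)$ determines $f$, and determines $m$ on the support of $f$.
2. If $f_E$ is exceptional, then for every $(f,m,\varphi_\varepsilon)$ there are a function $p$ and a second model giving the same law of the data. The second regression function is $m\circ\tau^{-1}$, where $\tau$ is increasing and has no fixed point.
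3. If $f_E$ is normal, two models with the same law of the data have regression functions that are horizontal translates of each other. Every translate can occur.

The proof uses one lemma.

**Lemma 2.1.** Let $\ell=\log f_E$. Let $\tau$ be continuous on a nondegenerate interval $J$ and different from the identity. Suppose that

$$\ell(y-\tau(x))-\ell(y-x)=r(y)+c(x),\qquad x\in J,\ y\in\mathbb R.\tag{2.1}$$

Then $f_E$ is exceptional. If $f_E$ is normal, then $\tau(x)-x$ is constant.

*Proof.* Differentiation in $y$ gives $\ell'(y-\tau(x))=\ell'(y-x)+r'(y)$. Since $f_E$ is integrable, $\ell''(s_0)\ne0$ for some $s_0$. Given $x_0$, take $y=s_0+\tau(x_0)$ and invert $\ell'$ near $s_0$. This shows that $\tau$ is $C^1$. Differentiation in $x$ now gives

$$\ell''(s+\tau(x)-x)=\tau'(x)\,\ell''(s),\qquad s\in\mathbb R,\ x\in J.$$

For a normal density this says $\tau'=1$.

If $\tau(x)-x$ is a nonzero constant, then $\ell''$ is periodic. So $\ell$ is a periodic function plus a polynomial of degree at most two. Integrability forces a negative quadratic coefficient.

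Otherwise, consider the group of all $u$ for which $\ell''(\cdot+u)$ is a multiple of $\ell''$. It contains an interval, so it equals $\mathbb R$. The factor $\ell''(s_0+u)/\ell''(s_0)$ is continuous and multiplicative in $u$. Hence $\ell''(s)$ is a multiple of $e^{a_3s}$. The density is normal if $a_3=0$ and log-gamma otherwise. ∎

*Proof of Theorem 2.1.* Mark the second of two models with a tilde and put $\rho=\tilde w/w$. If the data have the same law, (1.3) and continuity give

$$K\tilde g_t(y)=\zeta(t)\rho(y)Kg_t(y),\qquad \zeta=\varphi_\varepsilon/\tilde\varphi_\varepsilon,\tag{2.2}$$

for all $y$ and all $t$ near zero. Both $Kg_t(y)$ and $K\tilde g_t(y)$ are entire functions of $t$ of order at most one. So $\zeta$ extends meromorphically, and (2.2) persists for complex $t$.

For each complex $t$, the function $g_t$ is nonzero and has compact support. Its Fourier transform is entire, and $\varphi_E\neq0$ near the origin, so $Kg_t\not\equiv0$. Hence $\zeta$ has no poles, and by symmetry it has no zeros. As an entire quotient of functions of order at most one, it has order at most one. Hadamard's theorem, with $\zeta(0)=1$ and $\zeta'(0)=0$, gives $\zeta\equiv1$.

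By (2.2), the image of $f_E(y-x)\tilde f(x)\,dx$ under $\tilde m$ is $\rho(y)$ times the image of $f_E(y-x)f(x)\,dx$ under $m$. The ranges of $m$ and $\tilde m$ therefore agree, and $\tau=\tilde m^{-1}\circ m$ is a homeomorphism of the supports. Taking densities with respect to the measures at $y=0$, and using continuity, gives

$$\frac{f_E(y-\tau(x))}{f_E(-\tau(x))}=\frac{\rho(y)}{\rho(0)}\,\frac{f_E(y-x)}{f_E(-x)}.$$

This is (2.1). If $f_E$ is not exceptional, Lemma 2.1 shows that $\tau$ is the identity. Then $\tilde m=m$, $\rho$ is constant, and $\tilde f=f$. This proves part 1. The lemma also gives the first assertion of part 3.

Conversely, a normal density times a function of period $u$ satisfies (2.1) with $\tau(x)=x+u$. For a normal density $u$ is arbitrary. A log-gamma density satisfies (2.1) with $\tau$ defined by $e^{-a_3\tau(x)}=e^{-a_3x}+1$.

In either case let $X^*$ have density proportional to $fe^{-c}$, and take

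$$\tilde X=\tau(X^*),\qquad \tilde m=m\circ\tau^{-1},\qquad \tilde\varphi_\varepsilon=\varphi_\varepsilon.$$

Then $K\tilde g_t=\rho Kg_t$ with $\rho$ proportional to $e^r$, so $\tilde R_t=R_t$. Choose $p=\min(1,\rho)$ and $\tilde p=\min(1,1/\rho)$. Then $pw=\tilde p\tilde w$, and the two laws of the data coincide. ∎

The last construction uses neither the monotonicity of $m$ nor the smoothness of $f_E$.

### 2.2 Case 2: Ordinary Smooth Distribution

**Theorem 2.2.** Uniformly over $\theta\in\Theta_C$ and over all $p$ satisfying Assumption A,

$$\mathbb E\int_a^b(\hat m-m)^2+\mathbb E\int(\hat f-f)^2=O\big(n^{-2k/(2k+2\beta+1)}\big).$$

We need five lemmas, of which the first two apply to both classes. For two models $\theta,\tilde\theta$ in the same class, put

$$\Delta^2=\|\tilde M-M\|^2_{H^\beta(I)}+\int_0^\infty\|\tilde R_t-R_t\|^2_{H^\beta(I)}e^{-t}\,dt.$$

In $\Theta_D$, define $\Delta_x$ in the same way from the seminorm $|u|_x=\sum_{l=0}^\beta|u^{(l)}(x)|$.

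**Lemma 2.2.** Let $\theta$ be the true model and $\tilde\theta=\hat\theta$. Then $\mathbb E\Delta^2\lesssim h^{2k}$. In $\Theta_D$, the model defining $\hat m_x$ satisfies $\mathbb E(\Delta^2+\Delta_x^2)\lesssim h^{2k}$.

*Proof.* Under (C1) we have $|\varphi_E(v)|\asymp(1+|v|)^{-\beta}$, so $K$ is an isomorphism from $H^s(\mathbb R)$ onto $H^{s+\beta}(\mathbb R)$. Under (D1),

$$\prod_{i=1}^\beta(1+\sigma_i\partial)Kg=g,\qquad (Kg)^{(l)}=f_E^{(l)}*g,\qquad \|f_E^{(l)}\|_\infty\lesssim1\quad(l<\beta).\tag{2.3}$$

The bound holds because the derivative of an exponential density is a finite measure. In both classes it follows that $w$, $M$ and $(1+t)^{-k}R_t$ are bounded in $H^{k+\beta}(I)$. In $\Theta_D$ they are bounded in $C^{k+\beta}(I)$.

Let $V$ be $Z$ or $e^{itZ}$, and let $U(y)=\mathbb E(V\mid Y=y)$. Let $U_J$ be the $L^2(J)$ projection of $U$ on the span of $\mathbf b_J$. Both $U$ and $U_J$ are bounded. The vector $\delta\mathbf b_J(W)(V-U_J(W))$ has bounded second moment. Its mean is $\int_J\mathbf b_J(U-U_J)pw$, which has norm $\lesssim\|U-U_J\|_{L^2(J)}$.

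The eigenvalues of $\mathbb E\hat\Gamma_J$ are at least $c_0^2$, and the entries of $\hat\Gamma_J$ have variance $\lesssim(nh)^{-1}$. So the fit is set to zero with probability $\lesssim(nh)^{-1}$, and in that event the squared error on $J$ is $\lesssim h$. Hence

$$\mathbb E\|\hat U-U\|^2_{L^2(J)}\lesssim\|U-U_J\|^2_{L^2(J)}+n^{-1}.\tag{2.4}$$

Piecewise polynomial approximation gives $\sum_J\|U-U_J\|_{L^2(J)}^2\lesssim h^{2k+2\beta}\|U\|^2_{H^{k+\beta}(I)}$. Thus (1.5) has expectation $\lesssim h^{2k+2\beta}$ at the true model. By the triangle inequality, the same bound holds for the corresponding squared distance between $\hat\theta$ and $\theta$. The first claim follows from the interpolation inequality

$$\|u\|_{H^\beta(I)}\lesssim h^{-\beta}\|u\|_{L^2(I)}+h^k\|u\|_{H^{k+\beta}(I)}.$$

In $\Theta_D$, the right side of (2.4) is $\lesssim(1+t)^{2k}h^{2k+2\beta+1}$ on each cell. So the same argument applies to the modified norm. Taylor's formula and the equivalence of norms on polynomials give

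$$|u|_x\lesssim h^{-\beta-1/2}\|u\|_{L^2(J_x)}+h^k\|u\|_{C^{k+\beta}(I)},$$

which proves the second claim. ∎

The next lemma supplies the frequency at which two models will be compared.

**Lemma 2.3.** Let $T\ge1$ and $\varpi(T)=\omega(T^{-1/2})+2T^{-1/2}$.

(a) If $|\chi|\le1$, then $T^{-1}\int_0^T|\int\chi g_t|^2\,dt\le\varpi(T)$.

(b) If $\gamma\ge0$ and $T^{-1}\int_0^T\gamma(t)\,dt\le\eta$, there is $t\in[0,T]$ such that

$$\gamma(t)\le8\eta,\qquad|\tilde\varphi_\varepsilon(t)|\ge\lambda(T),\qquad\|\tilde R_t-R_t\|_{H^\beta(I)}^2\le8e^T\Delta^2.$$

In $\Theta_D$ we may also require $|\tilde R_t-R_t|_x^2\le8e^T\Delta_x^2$ for a given $x$.

*Proof.* Let $X'$ be an independent copy of $X$. Expanding the square and integrating in $t$ bounds the average in (a) by

$$\mathbb E\min\Big\{1,\frac{2}{T|m(X)-m(X')|}\Big\}.$$

By (B3) this is at most $\varpi(T)$. In (b), each of the three upper bounds fails on a set of measure at most $T/8$, by Markov's inequality. The lower bound holds on a set of measure at least $T/2$. ∎

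In the rest of this section Assumption C is in force. For $g\in L^2(\mathbb R)$ define the seminorm

$$\gamma(g)=\sup\big\{\|uKg-K(ug)\|_{H^\beta(\mathbb R)}:\ \|u\|_{H^\beta(\mathbb R)}\le1\big\}.$$

It is small when $g$ oscillates rapidly.

**Lemma 2.4.** We have $\gamma(g)\lesssim\|g\|_2$. For each $\eta>0$ there is $N$ such that

$$\gamma(g)\le\eta\|g\|_2+C\|\varphi_g\|_{L^2[-N,N]}.\tag{2.5}$$

Consequently $T^{-1}\int_0^T\gamma(g_t)\,dt\to0$ as $T\to\infty$, uniformly over $\Theta_C$.

*Proof.* Write $\langle v\rangle=1+|v|$. The Fourier transform of $uKg-K(ug)$ at $z$ is

$$\frac1{2\pi}\int\varphi_u(z-v)\,[\varphi_E(v)-\varphi_E(z)]\,\varphi_g(v)\,dv.$$

Since $\langle z\rangle^\beta\lesssim\langle v\rangle^\beta+\langle z-v\rangle^\beta$,

$$\Lambda(z,v):=\frac{\langle z\rangle^\beta|\varphi_E(v)-\varphi_E(z)|}{\langle z-v\rangle^\beta}\lesssim\langle v\rangle^{-\beta}+\langle z-v\rangle^{-\beta}.$$

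If $\varphi_g$ vanishes outside a set $V$, the Cauchy–Schwarz inequality in $v$, followed by integration in $z$, gives

$$\gamma(g)^2\lesssim\|g\|_2^2\,\sup_z\int_V\Lambda(z,v)^2\,dv.$$

The supremum is finite for $V=\mathbb R$ because $\beta>1/2$.

Now take $V=\{|v|>N\}$. The region $|z-v|>N'$ contributes $\lesssim N^{1-2\beta}+N'^{\,1-2\beta}$. On the region $|z-v|\le N'$, the limit in (C1) gives $\varphi_E(v)/\varphi_E(z)\to1$ uniformly as $N\to\infty$, so this contribution tends to zero. Splitting $\varphi_g$ at $|v|=N$ proves (2.5).

Finally, apply Lemma 2.3(a) with $\chi(x)=e^{ivx}$. The average of $\gamma(g_t)$ is then at most $\eta\|f\|_2+C(2N\varpi(T))^{1/2}$. ∎

**Lemma 2.5.** Under (C1), (C3) and (C4),

$$\|g\|_2\lesssim\|Kg\|_{H^\beta(I)},\qquad g\in L^2(S).\tag{2.6}$$

Given (C1) and (C3), condition (C4) holds if $E$ is symmetric. For any $E$ satisfying (C1), it holds once $I$ contains a large enough neighborhood of $S$.

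*Proof.* Let $\chi$ be smooth, equal to one on $S$, and supported in the interior of $I$. For $g\in L^2(S)$,

$$\|g\|_2\asymp\|K(\chi g)\|_{H^\beta(\mathbb R)}\lesssim\|\chi Kg\|_{H^\beta(\mathbb R)}+\gamma(g).$$

Using (2.5) with small $\eta$, we obtain

$$\|g\|_2\lesssim\|Kg\|_{H^\beta(I)}+\|\varphi_g\|_{L^2[-N,N]}.$$

The map $g\mapsto\varphi_g$ is compact from $L^2(S)$ to $L^2[-N,N]$. So every sequence of unit vectors with $\|Kg\|_{H^\beta(I)}\to0$ has a convergent subsequence. This proves (2.6) under (C4). Without (C4), it shows that the null space has finite dimension.

These null spaces decrease as $I$ grows. Their intersection is trivial because $\varphi_E$ has no zeros, so they are eventually trivial. If $E$ is symmetric, then $\varphi_E>0$. In that case $Kg=0$ on $S$ implies $\int\varphi_E|\varphi_g|^2=2\pi\int\bar g\,Kg=0$, and so $g=0$. ∎

The following stability estimate is the main step.

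**Lemma 2.6.** For any two models in $\Theta_C$,

$$\|\tilde m-m\|_{L^2[a,b]}+\|\tilde f-f\|_2\lesssim\Delta.$$

*Proof.* Put $\rho=\tilde w/w$ on $I$ and $s=\min_{c\in\mathbb R}\|\rho-c\|_{H^\beta(I)}$. Then $\rho\asymp1$ and $s\lesssim1$. Let $u$ be an extension of the minimizing $\rho-c$ with $\|u\|_{H^\beta(\mathbb R)}=s$. For $g,\tilde g\in L^2(S)$ we have, on $I$,

$$K(\tilde g-\rho g)=(K\tilde g-\rho Kg)+(uKg-K(ug)).$$

Lemma 2.5 therefore gives

$$\|\tilde g-\rho g\|_2\lesssim\|K\tilde g-\rho Kg\|_{H^\beta(I)}+s\,\gamma(g).\tag{2.7}$$

*Step 1: taking moduli.* Let $\eta>0$ be small. By Lemma 2.4 there is $T$, depending only on $\eta$ and the class, for which the average of $\gamma(g_t)$ is at most $\eta$. Choose $t$ by Lemma 2.3(b), and put $\zeta=\varphi_\varepsilon(t)/\tilde\varphi_\varepsilon(t)$. By (1.3),

$$K\tilde g_t-\zeta\rho Kg_t=\tilde w(\tilde R_t-R_t)/\tilde\varphi_\varepsilon(t).$$

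Hence (2.7) gives

$$\|\tilde g_t-\zeta\rho g_t\|_2\le C_T\Delta+C\eta|\zeta|s.$$

We may assume $C_T\Delta\le1$, since otherwise the lemma is trivial. As $\|\rho g_t\|_2\gtrsim1$ and $\|\tilde g_t\|_2\lesssim1$, small $\eta$ forces $|\zeta|\lesssim1$. Taking moduli removes both regression functions:

$$\big\|\tilde f-|\zeta|\rho f\big\|_2\le e_0:=C_T\Delta+C\eta s.\tag{2.8}$$

*Step 2: the maximum principle.* The constants in this step do not depend on $\eta$ or $T$. Define a Markov operator on $C(I)$ by

$$\mathcal Pv(y)=\frac{K(vf)(y)}{w(y)}=\mathbb E(v(X)\mid Y=y).$$

Apply $K$ to the function in (2.8) and divide by $w$. Since $K\tilde f=\rho w$, we obtain

$$\sup_I\big|\rho-|\zeta|\mathcal P\rho\big|\lesssim e_0.$$

Evaluation at a maximum point of $\rho$ gives $|\zeta|\ge1-Ce_0$. Evaluation at a minimum point gives $|\zeta|\le1+Ce_0$. Therefore

$$\|\tilde f-\rho f\|_2\lesssim e_0,\qquad\sup_I|\rho-\mathcal P\rho|\lesssim e_0.\tag{2.9}$$

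By (C2), the kernel $f_E(y-x)f(x)/w(y)$ of $\mathcal P$ is at least $c_1f(x)$ for a constant $c_1>0$. So the oscillation over $I$ satisfies $\operatorname{osc}\mathcal P\rho\le(1-c_1)\operatorname{osc}\rho$. With (2.9) this gives $\operatorname{osc}\rho\lesssim e_0$.

The first part of (2.9) also gives $|1-\int\rho f|\lesssim e_0$. Thus $\sup_I|\rho-1|\lesssim e_0$ and $\|\tilde f-f\|_2\lesssim e_0$. It follows that

$$s\le\|\rho-1\|_{H^\beta(I)}=\|K(\tilde f-f)/w\|_{H^\beta(I)}\lesssim C_T\Delta+\eta s.$$

*Step 3: conclusion.* Fix $\eta$ small enough to absorb the last term. This fixes $T$, and we obtain $s\lesssim\Delta$ and $e_0\lesssim\Delta$. Since $K(\tilde f\tilde m)-\rho K(fm)=\tilde w(\tilde M-M)$, inequality (2.7) gives $\|\tilde f\tilde m-\rho fm\|_2\lesssim\Delta$. Finally,

$$\tilde f(\tilde m-m)=(\tilde f\tilde m-\rho fm)-m(\tilde f-\rho f),$$

and $\tilde f\ge c_0$ on $[a,b]$. ∎

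*Proof of Theorem 2.2.* Apply Lemma 2.6 to $\theta$ and $\hat\theta$, square, and use Lemma 2.2. ∎

### 2.3 Case 3: Sums of Exponential Errors and Short Follow-Up

We now allow the window to be any short interval. Outside it, every subject may be censored, the covariate may be unbounded, and $f$ and $m$ need not be smooth.

**Theorem 2.3.** Uniformly over $\theta\in\Theta_D$, over all $p$ satisfying Assumption A, and over $x\in[a,b]$,

$$\mathbb E\big(\hat m_x(x)-m(x)\big)^2+\mathbb E\int_a^b(\hat m-m)^2=O\big(n^{-2k/(2k+2\beta+1)}\big).$$

The maximum principle is no longer available, because the Markov kernel leaves the window. The first of two lemmas replaces it.

Let $B$ be the companion matrix of a real monic differential operator of order $\beta$ with constant coefficients, and let $\mathbf e=(0,\dots,0,1)^\top$. The vectors $\mathbf e,B\mathbf e,\dots,B^{\beta-1}\mathbf e$ span $\mathbb R^\beta$.

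**Lemma 2.7.** Let $F$ and $m$ be continuous on $I$. Suppose that $F$ has no zeros and that the level sets of $m$ are null. Let $\mu_a$ be a compactly supported $\mathbb R^\beta$-valued measure without atoms. For $y\in I$ and Borel sets $V$, define

$$\mu_y(V)=e^{(y-a)B}\mu_a(V)+\int_a^ye^{(y-x)B}\mathbf e\,F(x)1\{m(x)\in V\}\,dx.\tag{2.10}$$

(a) Let $\mathbf c:I\to\mathbb R^\beta$. If the translate of $\mathbf c(y)\cdot\mu_y$ by $-m(y)$ is the same measure $\kappa$ for almost every $y$, then $\kappa=0$.

(b) The components of $\mu_y$ are linearly independent for all $y$ in a dense open subset of $I$.

*Proof.* No $\mu_y$ has atoms.

(a) Suppose that $\kappa\ne0$. Its support is compact and is not $\{0\}$. By symmetry, assume that its largest point $v_0$ is positive. Choose an interval $J=[y_0,y_1]$ on which $m$ oscillates by less than $v_0$, and put $v^*=\max_Jm$.

For $y\in J$, formula (2.10) shows that on $(v^*,\infty)$ the measure $\mathbf c(y)\cdot\mu_y$ is a linear combination of the $\beta$ components of $\mu_{y_0}$. For almost every such $y$, the largest point of its support is $m(y)+v_0>v^*$. These points take infinitely many values, since the level sets of $m$ are null. Measures with different largest support points are linearly independent, which is a contradiction.

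(b) Put $\nu_y=e^{-yB}\mu_y$, so that

$$\partial_y\varphi_{\nu_y}(t)=e^{-yB}\mathbf e\,F(y)e^{itm(y)}.$$

The matrix $\operatorname{Re}\int_0^1\varphi_{\nu_y}(t)\varphi_{\nu_y}(t)^*\,dt$ is a $C^1$ function of $y$. By analyticity in $t$, its null space is $\{\mathbf c:\mathbf c\cdot\nu_y=0\}$. Its rank is lower semicontinuous, so every subinterval of $I$ contains an open interval on which the rank is constant. On that interval the orthogonal projection $\Pi(y)$ onto the null space is $C^1$.

Differentiating $\Pi\varphi_{\nu_y}=0$ gives

$$\Pi'\varphi_{\nu_y}(t)+\Pi e^{-yB}\mathbf e\,F(y)e^{itm(y)}=0.$$

The first term is the transform of a measure without atoms, and the second is the transform of a point mass. So both vanish.

From $\Pi'\nu_y=0$ we get $\Pi'=\Pi'\Pi$, and by transposition $\Pi'=\Pi\Pi'$. Differentiating $\Pi^2=\Pi$ now gives $2\Pi'=\Pi'$, so $\Pi$ is constant. Repeated differentiation of $\Pi e^{-yB}\mathbf e=0$ then gives $\Pi e^{-yB}B^l\mathbf e=0$ for all $l$. Hence $\Pi=0$. ∎

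**Lemma 2.8.** For any two models in $\Theta_D$ and any $x\in I$,

$$\|\tilde m-m\|_{L^2(I)}\lesssim\Delta,\qquad|\tilde m(x)-m(x)|\lesssim\Delta+\Delta_x.$$

*Proof.* All function norms in this proof are taken over $I$.

*Step 1: normalization.* Put $\vartheta=\beta^{-1}\sum_i\sigma_i^{-1}$ and

$$P(z)=\prod_{i=1}^\beta(z-\vartheta+\sigma_i^{-1}),\qquad A_t(y)=e^{\vartheta y}Kg_t(y),\qquad F(y)=\frac{e^{\vartheta y}f(y)}{\sigma_1\cdots\sigma_\beta}.$$

The polynomial $P$ is monic and has no term of degree $\beta-1$. The function $F$ has constant sign, $|F|\asymp1$ and $A_0\asymp1$. By (1.3) and (2.3),

$$P(\partial)A_t=Fe^{itm},\qquad P(\partial)(A_0M)=Fm,\qquad R_t=\varphi_\varepsilon(t)A_t/A_0.$$

Put $\rho=\tilde A_0/A_0$. This function is bounded in $C^{\beta+1}$ and satisfies $\rho\asymp1$. Define

$$Qv=\tilde P(\partial)(\rho v)-\rho P(\partial)v=\sum_{l=1}^\beta\frac{\rho^{(l)}}{l!}\tilde P^{(l)}(\partial)v+\rho\,(\tilde P-P)(\partial)v.$$

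The operator $Q$ has order at most $\beta-1$. With $|\tilde P-P|$ denoting a norm of the coefficients, put

$$s=\|\rho'\|_{H^{\beta-1}}+|\tilde P-P|,\qquad s_-(y)=\sum_{l=1}^{\beta-1}|\rho^{(l)}(y)|+|\tilde P-P|.$$

Whenever $\tilde\varphi_\varepsilon(t)\ne0$, let

$$\zeta(t)=\frac{\varphi_\varepsilon(t)}{\tilde\varphi_\varepsilon(t)},\qquad r_t=\frac{\tilde P(\partial)[\tilde A_0(\tilde R_t-R_t)]}{\tilde\varphi_\varepsilon(t)}.$$

Direct substitution gives

$$\tilde Fe^{it\tilde m}=\zeta(t)\big(\rho Fe^{itm}+QA_t\big)+r_t,\qquad\tilde F=\rho F+QA_0,\tag{2.11}$$

$$\tilde F(\tilde m-m)=Q(A_0M)-mQA_0+\tilde P(\partial)[\tilde A_0(\tilde M-M)].\tag{2.12}$$

In particular,

$$\|\tilde m-m\|_2\lesssim s+\Delta.\tag{2.13}$$

*Step 2: one large frequency.* By (2.3), $A_t$ is bounded in $C^\beta$ uniformly in $t$. Moreover, for $l<\beta$,

$$A_t^{(l)}(y)=\int\chi_{l,y}\,g_t\tag{2.14}$$

with real and uniformly bounded functions $\chi_{l,y}$. Put $\gamma(t)=\|A_t\|_{C^{\beta-1}}$. The inequality $\|v\|_\infty^2\lesssim\|v\|_2\|v\|_{H^1}$ and Lemma 2.3(a) give $T^{-1}\int_0^T\gamma\lesssim\varpi(T)^{1/4}$.

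Given a small $\eta$, choose $T$ so that this average is at most $\eta$, and choose $t$ by Lemma 2.3(b). Then $\|r_t\|_2\le C_T\Delta$ and $|r_t(x)|\le C_T\Delta_x$. As in Lemma 2.6, we may assume $C_T\Delta\le1$, and then (2.11) gives $|\zeta(t)|\lesssim1$.

Take moduli in the first identity of (2.11) and use the second. Since $F$ and $\tilde F$ have constant signs, there is a real constant $\alpha$ such that

$$|QA_0-\alpha\rho F|\lesssim\eta\big(|\rho^{(\beta)}|+s_-\big)+|r_t|\quad\text{on }I.$$

Also $QA_0=\rho^{(\beta)}A_0+O(s_-)$. Hence

$$\big|\rho^{(\beta)}-\alpha\rho F/A_0\big|\lesssim\eta|\rho^{(\beta)}|+s_-+|r_t|\quad\text{on }I.\tag{2.15}$$

Integration over $I$ gives

$$|\alpha|\lesssim\Big|\int_I\rho^{(\beta)}\Big|+\eta\|\rho^{(\beta)}\|_2+\|s_-\|_2+C_T\Delta.\tag{2.16}$$

Fix $\eta$ small enough to absorb the terms that contain it. This fixes $T$, and (2.15)–(2.16) yield

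$$s\lesssim\Big|\int_I\rho^{(\beta)}\Big|+\|s_-\|_2+\Delta.\tag{2.17}$$

*Step 3: passage to a limit.* We claim that $s\lesssim\Delta$. Suppose not. Then there are pairs of models, indexed by $j$, with $s_j>0$ and $\Delta_j/s_j\to0$. Put $d_j=\tilde m_j-m_j$. By compactness and (2.13), we can pass to a subsequence along which:

- $s_j\to s_\infty\ge0$, and $P_j$ and $\tilde P_j$ converge;
- $F_j,\tilde F_j,m_j,\tilde m_j$ converge uniformly, and $\rho_j$ converges in $C^\beta$;
- $\rho_j'/s_j\to u$ weakly in $H^{\beta-1}$, and $(\tilde P_j-P_j)/s_j\to\dot P$;
- $d_j/s_j\to d$ weakly in $L^2$.

In this step and the next, symbols without an index denote the limits. By (2.17) and Rellich's theorem,

$$(u,\dot P)\ne(0,0).\tag{2.18}$$

The coefficients of $Q_j/s_j$ converge weakly in $L^2$ to the coefficient vector $\mathbf q$ of the operator

$$\sum_{l=1}^\beta\frac{u^{(l-1)}}{l!}\tilde P^{(l)}(\partial)+\rho\dot P(\partial).\tag{2.19}$$

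By the normalization in Step 1, the coefficient of $\partial^{\beta-1}$ in (2.19) is $\beta u$.

By (2.14), the vector $(A_{j,t},\dots,A_{j,t}^{(\beta-1)})(y)$ is the Fourier transform of a vector measure $\mu_{j,y}$ on $[-L,L]$. Its variation is bounded by a constant times the law of $m_j(X)$ in the $j$th model. Variation of constants in $P_j(\partial)A_{j,t}=F_je^{itm_j}$ shows that these measures satisfy (2.10).

Pass to a further subsequence along which $\mu_{j,a}$ converges weakly to some $\mu_a$. By (B2) and (B3), $\mu_a$ has no atoms and the level sets of $m$ in $I$ are null. Define $\mu_y$ by (2.10). Then $\varphi_{\mu_{j,y}}(t)\to\varphi_{\mu_y}(t)$ uniformly in $y$, for each $t$.

Put $H_j(\cdot,t)=e^{-itm_j}Q_jA_{j,t}/(\rho_jF_j)$. It follows that $H_j(\cdot,t)/s_j$ converges weakly in $L^2$ to

$$H(y,t)=e^{-itm(y)}\,\frac{\mathbf q(y)\cdot\varphi_{\mu_y}(t)}{\rho(y)F(y)}.$$

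For each $y$, this is the transform of a compactly supported measure without atoms.

*Step 4: the contradiction.* On $[0,L^{-1/2}]$, all characteristic functions allowed by (B4) have modulus at least $1/2$. So, along a subsequence, $\|r_{j,t}\|_2=o(s_j)$ for almost every $t$ in this interval. For these $t$, (2.11) gives

$$\frac{1+H_j(\cdot,t)}{1+H_j(\cdot,0)}\,e^{-itd_j}=\frac1{\zeta_j(t)}+o(s_j)\quad\text{in }L^2.\tag{2.20}$$

We deduce that $H(y,\cdot)$ is the same function for almost every $y$.

If $s_\infty>0$, all the functions on the left of (2.20) converge uniformly. So

$$\frac{1+s_\infty H(y,t)}{1+s_\infty H(y,0)}\,e^{-its_\infty d(y)}$$

does not depend on $y$. By analyticity this holds for all $t$. The expression is the transform of a measure with exactly one atom, at $-s_\infty d(y)$ and of mass $1/(1+s_\infty H(y,0))$. These two quantities are therefore constant, and the assertion follows.

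If $s_\infty=0$, then $H_j(\cdot,t)$ and $d_j$ tend to zero uniformly and are $O(s_j)$ in $L^2$. The left side of (2.20) equals

$$1+H_j(\cdot,t)-H_j(\cdot,0)-itd_j+o(s_j)\quad\text{in }L^2.$$

Subtract one, divide by $s_j$, and take weak limits. We find that $H(y,t)-H(y,0)-itd(y)$ is almost everywhere constant in $y$. By using a countable dense set of $t$ and then analyticity, one exceptional null set serves for all $t$. Off this set, $H(y,\cdot)-H(y',\cdot)$ is affine. It is bounded and hence constant. The constant is zero because the underlying measure has no atoms.

Lemma 2.7(a) now gives $\mathbf q(y)\cdot\mu_y=0$ almost everywhere. If $\beta=1$, then $\dot P=0$, $\mathbf q=u$, and $\mu_y$ has total mass $\lim_jA_{j,0}(y)>0$. So $u=0$.

If $\beta\ge2$, Lemma 2.7(b) gives $\mathbf q=0$ almost everywhere on a dense open set. The coefficient $\beta u$ is continuous, so $u\equiv0$. Then (2.19) gives $\dot P=0$. Both cases contradict (2.18), which proves $s\lesssim\Delta$.

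*Step 5: conclusion.* The first claim follows from (2.13). For the second, the Sobolev embedding gives $\sup_Is_-\lesssim s\lesssim\Delta$, and (2.16) gives $|\alpha|\lesssim\Delta$. Evaluating (2.15) at $x$ gives $|\rho^{(\beta)}(x)|\lesssim\Delta+\Delta_x$. Thus every coefficient of $Q$ at $x$ is $O(\Delta+\Delta_x)$, and the claim follows from (2.12). ∎

*Proof of Theorem 2.3.* Combine Lemmas 2.2 and 2.8. ∎

### 2.4 Optimality

The lower bound of [6] is stated for a model in which the regression error may depend on $X$. We prove one inside the present classes.

**Theorem 2.4.** Let $\Theta$ be $\Theta_C$ or $\Theta_D$. Suppose that it contains a model with standard normal $\varepsilon$ in which $f_0$ and $m_0$ are infinitely differentiable on $[a,b]$. Suppose that this model remains in $\Theta$ when $m_0$ is perturbed by any function supported in $(a,b)$ with small enough $C^k$ norm. Let $p=1_I$ be known. Then, for $x\in(a,b)$ and all large $n$,

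$$\inf_{\check m}\sup_\Theta\mathbb E(\check m(x)-m(x))^2\gtrsim n^{-2k/(2k+2\beta+1)},\qquad\inf_{\check m}\sup_\Theta\mathbb E\int_a^b(\check m-m)^2\gtrsim n^{-2k/(2k+2\beta+1)}.$$

The infima are over all estimators based on the complete cases.

The perturbation hypothesis holds if $m_0'$ has no zero on $[a,b]$, after enlarging $L$ and $\omega$ if necessary.

*Proof.* Let $r=\lceil\beta\rceil$. Let $e_i=\pm1$, $0\le i<2^r$, be the coefficients of $\prod_{l=0}^{r-1}(1-z^{2^l})$. This polynomial has a zero of order $r$ at one, so the signs annihilate polynomials of degree less than $r$. Taylor's formula gives

$$\Big|\sum_ie_i\chi(y+ih)\Big|\lesssim h^{r-1/2}\|\chi^{(r)}\|_2,\tag{2.21}$$

where the norm is over the interval spanned by the points.

Take a nonzero $\psi\in C_c^\infty(0,1)$ and a small $c>0$. On a block $[x_0,x_0+2^rh]\subset(a,b)$, put

$$v(y)=ch^k\sum_ie_i\,\psi\Big(\frac{y-x_0}h-i\Big).$$

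Consider two models with design density $f_0$ that agree off the block and have $m=m_0\pm v$ on it. Let $\phi$ be the standard normal density. The densities of $(Y,Z)$ differ by $Ku_z(y)$, where $u_z(y)=\Phi_z(y,v(y))$ and

$$\Phi_z(y,s)=f_0(y)\,[\phi(z-m_0(y)-s)-\phi(z-m_0(y)+s)].$$

The function $\Phi_z$ is odd in $s$. For $|s|\le1$, its $y$-derivatives up to order $r$ are $\lesssim|s|\phi(z)e^{C|z|}$ on $[a,b]$. For $\chi\in H^r(\mathbb R)$, oddness gives

$$\int\chi u_z=h\int_0^1\sum_ie_i\,\big[\chi\,\Phi_z(\cdot,ch^k\psi(y))\big](x_0+hy+ih)\,dy.$$

By (2.21), $\|u_z\|_{H^{-r}}\lesssim ch^{k+r+1/2}\phi(z)e^{C|z|}$. Also $\|u_z\|_2\lesssim ch^{k+1/2}\phi(z)e^{C|z|}$. Interpolation gives

$$\|Ku_z\|_2\lesssim\|u_z\|_{H^{-\beta}}\lesssim ch^{k+\beta+1/2}\phi(z)e^{C|z|}.$$

On $I\times\mathbb R$ both densities are $\gtrsim\phi(z)e^{-C|z|}$, and $\mathbb P(\delta=0)$ is the same in both models. The chi-square divergence for one observation is therefore $\lesssim c^2h^{2k+2\beta+1}\asymp c^2/n$.

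For the first bound, place one block so that $|v(x)|\asymp ch^k$ and use the two-point method. For the second, use $\asymp h^{-1}$ disjoint blocks with arbitrary signs. Each has $\int v^2\asymp c^2h^{2k+1}$, so Assouad's lemma gives a lower bound of order $h^{2k}$; see [18, Chapter 2]. ∎

## CHAPTER 3

## EXAMPLES

**Example 1 (Exponential errors).** Let $E$ be exponential with mean $\sigma>0$. This is the ordinary smooth error used in the simulations of [12]. Put $V(y)=\operatorname{Var}(Z\mid Y=y)-\operatorname{Var}\varepsilon$ and $q=f/(\sigma w)$. Under B and D, both are positive on $I$. Applying $1+\sigma\partial$ to $Kf$, $K(fm)$ and $K(fm^2)$ gives

$$M'=q(m-M),\qquad V'=q\,[(m-M)^2-V].$$

So $q$ is the positive root of $Vq^2+V'q-M'^2=0$, and

$$m=M+\frac{2VM'}{\sqrt{V'^2+4VM'^2}-V'}.$$

Neither $p$ nor $\sigma$ appears. Theorem 2.3 shows that $\operatorname{Var}\varepsilon$ need not be known either.

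**Example 2 (Mean independence is not enough).** Keep the exponential error. Let $Z$ be binary with success probability $m(X)$, where $f$ and $m$ are smooth, and $f>0$ and $0<m<1$ on $I$. Let $\rho-1$ be smooth, supported in $I$, and small in $C^1$. Define

$$\tilde f=(1+\sigma\partial)(\rho w),\qquad\tilde f\tilde m=(1+\sigma\partial)(\rho wM).$$

After $\tilde f$ is normalized, this is a valid model with the same $M$, and hence with the same law of $Z$ given $Y$. Selection probabilities chosen as in Theorem 2.1 make the two laws of the data equal. However,

$$\tilde m-m=\frac{\sigma\rho'w\,(M-m)}{\rho f+\sigma\rho'w}.$$

So the independence of $\varepsilon$ and $X$ cannot be weakened to $\mathbb E(\varepsilon\mid X)=0$. With $\rho=p$, the same formula gives the bias of deconvolving the complete cases as though there were no censoring.

**Example 3 (The limit in (C1) matters).** Let

$$f_E(s)\propto e^{-s^2/2}\sum_{l\in\mathbb Z}e^{-|s-2\pi l|}.$$

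This density is symmetric, positive and continuous. Poisson summation gives

$$\varphi_E(t)\propto\sum_{j\in\mathbb Z}\frac{e^{-(t-j)^2/2}}{1+j^2}\asymp\frac1{1+t^2}.$$

Thus $E$ is ordinary smooth of order two in the usual sense of two-sided bounds. It is also exceptional, so the construction in Theorem 2.1 makes $m$ and $m(\cdot-2\pi)$ indistinguishable. Theorem 2.2 therefore fails if the limit in (C1) is replaced by two-sided bounds.

## CHAPTER 4

## CONCLUSION AND FUTURE STUDIES

For the two classes of ordinary smooth errors studied here, the censoring mechanism need not be known, smooth, or independent of the contaminated covariate. Under Assumptions A and B, the conditional law of the response among the complete cases determines the regression function at the Fan–Truong rate, and this rate is optimal. For normal errors, the same data leave the horizontal position of the curve undetermined. Since only (1.2) was used, the results also apply to detection limits and to sampling with unknown weights that depend on the measurement.

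Several questions remain. We have not treated one-sided errors outside Assumption D, such as gamma errors of non-integer shape. We have not determined the rate when $m$ has flat pieces, or for the super smooth errors that Theorem 2.1 shows to be identifiable. Finally, the estimator (1.5) uses the constants of the class and requires a nonconvex minimization, so an adaptive and efficiently computable version would be useful.
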